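# Polynomial-Time, Near-Minimum-Propellant Spacecraft Planning among Polyhedral Obstacles without a Clearance Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that minimum-propellant planning among polyhedral obstacles can be solved to a prescribed additive tolerance in polynomial time, with no assumption on clearance. The dimension is fixed, the obstacles are stationary or translate with piecewise-constant velocity, and the force field is bounded and Lipschitz. Clohessy-Wiltshire-Hill (CWH) dynamics are covered. If the optimum is within a given budget, the algorithm returns a trajectory of impulses and continuous-thrust arcs whose cost exceeds the global infimum by at most $\varepsilon$. The trajectory may touch obstacles but never enters them. The run time is polynomial in the bit length of the geometry and in $V/\varepsilon$, where $V$ bounds the budget and the dynamic scales. Additional Lipschitz state constraints, such as an active-safety margin, are met to within $\varepsilon$. Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polylogarithmic, even for stationary obstacles in the plane. Without a force field, the method also gives a relative-error scheme for fixed-time transfers and a $(1+\varepsilon)$-speed solution of the asteroid avoidance problem.

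## I. Introduction

Guidance for proximity operations must keep a spacecraft clear of nearby structures, spend little propellant, and finish its computation in predictable time. Without obstacles these demands are compatible. Under linear dynamics the fixed-time problem is convex, few impulses suffice [2], and fast solvers exist [3]. Obstacles destroy convexity. Mixed-integer programming [4], relaxations over graphs of convex sets [5], and constrained impulsive solvers [6] perform well in practice, but do not provide a polynomial bound on the work needed to approach the global optimum.

Starek, Schmerling, Maher, Barbee, and Pavone [1] approached the problem by sampling. They analyze a Fast Marching Tree planner under impulsive CWH dynamics and compare it with finite-burn trajectories that stay a distance $\delta>0$ from all obstacles. Their argument calls for at least on the order of $(\varepsilon\delta^3)^{-d}$ samples in state dimension $d$. Safety margins also underlie the classical kinodynamic approximation algorithms [7, 8] and recent near-optimal planners [9]. However, a passage can be exponentially narrow in the number of bits that describe it, and avoiding it can be expensive or impossible. Such guarantees therefore leave open whether the minimum-propellant problem itself can be approximated efficiently. For Euclidean shortest paths in three dimensions, clearance-free approximation is classical [10, 11].

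The objective of this paper is to settle the question for polyhedral obstacles that translate with piecewise-constant velocity, in fixed dimension and in a bounded Lipschitz force field. Theorem 3 gives additive error $\varepsilon$ in time polynomial in the input length and in $V/\varepsilon$. The comparison is with all feasible trajectories, including those that slide along walls, use passages of zero width, or burn infinitely often. Theorem 4 shows that exponentially small error is NP-hard. To our knowledge, no clearance-free polynomial-time guarantee was previously available for minimum-propellant planning among obstacles, even without gravity.

There are two difficulties. First, consecutive waypoints may be exponentially close, so moving one to a nearby sample can cause a collision or a large velocity change. We instead deform all of space-time by a map that preserves the free space. Its effect on propellant is small *regardless of the number of burns*. Second, a trajectory may switch between convex parts of the free space arbitrarily often, and straight shortcuts pay a gravity loss. We use the same deformation to reduce any trajectory to polynomially many arcs with little loss.

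Several ingredients have precedents. Geometrically graded samples go back to Papadimitriou [10]. Lifting Lipschitz vector fields through generic projections is an idea from the Lipschitz stratifications of Mostowski and Parusiński [14, 15]. Our version is explicit and piecewise linear, with polynomial bounds. It uses McShane's envelope formula [16] and the calculus of differences of convex functions [17]. The chain of binary choices in the hardness proof is in the spirit of [18].

Section II formulates the problem, and Section III constructs the deformations. Section IV presents the algorithm and its guarantee. Section V proves hardness.

## II. Problem Formulation

Fix the position dimension $m$ and put $D=m+1$. Time is scaled so that the horizon is $1$. We write $z=(t,r)\in\mathbb R^D$ and $z_{\rm init}=(0,r_{\rm init})$. The norm $|\cdot|$ is Euclidean. An integer $V\ge1$ serves as the propellant budget and as a bound on the dynamic scales below.

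### A. System Dynamics and Boundary Conditions

A *trajectory* is an absolutely continuous map $r:[0,t_f]\to\mathbb R^m$, with $0<t_f\le1$, whose velocity $v$ has bounded variation. It must satisfy
$$r(0)=r_{\rm init},\qquad (t_f,r(t_f))\in G,$$
where $G$ is a closed convex rational polyhedron. Thus $G$ encodes a goal region and an arrival window, and may be a single point. We set $v(0^-)=v_{\rm init}$ and $v(t_f^+)=v_{\rm goal}$, where $|v_{\rm init}|\le V$. The control is the vector measure
$$u=dv-f(t,r,v)\,dt\quad\text{on }[0,t_f],$$
and its atoms are the impulses. The force field $f$ is $V$-Lipschitz, with $|f|\le V$.

### B. Cost Functional

Let $\gamma:[0,\infty)\times\mathbb R^m\to\mathbb R$ be convex, positively homogeneous, and $V$-Lipschitz, with $\gamma(h,w)\ge|w|$. It is the price of delivering the impulse $w$ over a duration $h$. The cost of a trajectory is
$$J=\sup\sum_I\gamma\big(|I|,u(I)\big),$$
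where the supremum is over finite partitions of $[0,t_f]$ into intervals and single points. Cost is additive over such partitions.

The choice $\gamma(h,w)=|w|$ gives the total $\Delta v$ used in [1]. At fixed attitude, one may instead use the optimal thruster-allocation cost, provided thruster impulses are unrestricted in size and all directions are attainable. Adding a large multiple of $\operatorname{dist}(w,h\,\mathcal U)$ penalizes thrust outside a compact convex set $\mathcal U$.

### C. Obstacle Avoidance

The free space is a union $F=C_1\cup\dots\cup C_N$ of closed convex rational polyhedra in $[0,1]\times\mathbb R^m$, called *cells*. Cells may overlap and may have empty interior. A trajectory is *collision-free* if $(t,r(t))\in F$ for every $t$.

In fixed dimension, the complement of the interiors of polyhedra that translate with piecewise-constant velocity can be put in this form in polynomial time. The same holds for the joint free space of a fixed number of polyhedral vehicles with fixed attitudes.

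### D. Other Constraints and Active Safety

The remaining state constraints are written as $\psi(t,r,v)\le0$ for almost every $t$, where $\psi$ is $V$-Lipschitz. Examples are speed limits and curved keep-out zones. Another is the geometric part of the coast-and-circularize abort test of [1], which can be expressed as
$$\psi=\min_{0\le s\le 2\pi/\omega}\ \max\Big\{\rho_x-|x(s)|,\ \max_{0\le s'\le s}q(s')\Big\}.$$
Here $\omega$ is the mean motion and $\rho_x$ is the radial semi-axis of the keep-out zone. The quantities $x(s)$ and $q(s)$ are the radial offset and the signed penetration of the zone after coasting for time $s$.

**Definition 1 (Optimal Cost).** A trajectory is *feasible* if it is collision-free and satisfies $\psi\le0$. The infimum of $J$ over feasible trajectories is $J^*$.

### E. Computational Conventions

Let $L$ be the bit length of the cells, of $G$, and of the rational boundary data. We assume that $f$, $\gamma$, and $\psi$ can be evaluated to accuracy $\eta$ in time polynomial in $L$, $V/\eta$, and the length of the argument.

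The notation $O^*(X)$ denotes a quantity of norm at most $P(L,V)X$, where $P$ is a polynomial depending only on $m$. "Sufficiently small" means at most the reciprocal of such a polynomial. These polynomials never depend on $\varepsilon$, on the trajectory, or on its number of pieces.

A trajectory with $J\le2V$ has velocity variation at most $3V$ and speed at most $4V$. We may therefore intersect every cell with the box $\|r-r_{\rm init}\|_\infty\le4V$, and we do so.

Two standard facts will be used.

- **(F1)** In fixed dimension, one can list the faces of a rational hyperplane arrangement, with a rational point in each, in polynomial time [19, 20].
- **(F2)** A solvable system of strict and weak rational linear inequalities has a solution whose bit length is polynomial in that of the system [20].

## III. Collision-Free Deformations of Space-Time

### A. Frames

Let $\mathcal H_1$ consist of the nonconstant affine functions that define the cells and $G$, together with the $D$ coordinates of $z-z_{\rm init}$. For $k=1,\dots,D$, proceed as follows.

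1. With $M=|\mathcal H_k|$, find $e_k\in\{0,1/M,\dots,1\}^D$ such that $|\nabla\ell\cdot e_k|\ge\|\nabla\ell\|_\infty/(2M)$ for all $\ell\in\mathcal H_k$.
2. Rescale each $\ell\in\mathcal H_k$ so that $\nabla\ell\cdot e_k=1$, and call the resulting family $\Lambda_k$.
3. Let $\mathcal H_{k+1}$ be the set of nonconstant differences of members of $\Lambda_k$.

To see that $e_k$ exists, fix $\ell$ and consider the grid lines parallel to the axis of its largest gradient component. At most one point on each line fails the test. Thus each of the $M$ functions excludes at most a fraction $1/(M+1)$ of the grid.

A linear combination of gradients from $\Lambda_k$ is orthogonal to $e_k$ exactly when its coefficients sum to zero. By induction, the gradients from $\mathcal H_k$ span $\{e_1,\dots,e_{k-1}\}^\perp$, a space of dimension $D-k+1$. Hence $\Lambda_1,\dots,\Lambda_D$ are nonempty and $\mathcal H_{D+1}$ is empty.

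The family $\Lambda=\bigcup_k\Lambda_k$ has size $O^*(1)$ and is computable in polynomial time. Its members satisfy $D^{-1/2}\le|\nabla\ell|=O^*(1)$.

**Definition 2 (Frames and Nearness).** A *frame at $z$* is a tuple $(\ell_1,\dots,\ell_D)$ in which $\ell_k$ minimizes $|\ell(z)|$ over $\Lambda_k$, with ties allowed. A point $z'$ is *$\eta$-near* $z$ if, for some frame at $z$,
$$|\ell_k(z')-\ell_k(z)|\le\eta\,|\ell_k(z)|\qquad(k=1,\dots,D).$$

For any frame, the matrix $(\nabla\ell_k\cdot e_i)_{k,i}$ is triangular, with unit diagonal and entries $O^*(1)$. Its inverse is therefore $O^*(1)$. It follows that the gradients of a frame form a basis, and that
$$|w|=O^*\big(\max_k|\nabla\ell_k\cdot w|\big)\qquad(w\in\mathbb R^D).\tag{1}$$
This holds even if obstacle faces meet at exponentially small angles.

### B. The Deformation

**Theorem 1 (Collision-Free Deformation).** *Let $z'$ be $\eta$-near $z$, with $\eta\le2^{-D}$. There is a continuous piecewise-linear map $W:\mathbb R^D\to\mathbb R^D$ with the following properties.*

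*(a) $z+W(z)=z'$.*

*(b) $|\nabla\ell\cdot W(y)|\le(2^D-1)\eta\,|\ell(y)|$ for all $\ell\in\mathcal H_1$ and all $y$. In particular, $y\mapsto y+W(y)$ fixes $z_{\rm init}$ and maps each cell, and $G$, into itself.*

*(c) Each component of $W$ is a difference of two convex functions with Lipschitz constants $O^*(\eta)$.*

*Proof.* Put $W_{D+1}=0$, $\mu_{D+1}=0$, and $\mu_k=\eta+2\mu_{k+1}$. Let $(\ell_k)$ be the frame in Definition 2. For $k=D,\dots,1$ we construct $W_k=W_{k+1}+\phi_ke_k$ such that, for all $i\ge k$,
$$|\nabla\ell\cdot W_k|\le\mu_k|\ell|\quad(\ell\in\Lambda_i),\qquad \nabla\ell_i\cdot W_k(z)=\ell_i(z')-\ell_i(z).\tag{2}$$
Adding a multiple of $e_k$ does not affect the conditions with $i>k$. It remains to satisfy those with $i=k$.

For $\ell\in\Lambda_k$, let $g_\ell=-\nabla\ell\cdot W_{k+1}$. A difference $\ell-\ell'$ of members of $\Lambda_k$ is either constant or a multiple of a member of $\Lambda_{k+1}$. Therefore, pointwise,
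$$|g_\ell-g_{\ell'}|\le\mu_{k+1}\big(|\ell|+|\ell'|\big).\tag{3}$$
Consequently the envelopes
$$\underline g=\max_{\ell\in\Lambda_k}\big(g_\ell-\mu_k|\ell|\big),\qquad \overline g=\min_{\ell\in\Lambda_k}\big(g_\ell+\mu_k|\ell|\big)$$
satisfy $\underline g\le\overline g$. Define
$$c=g_{\ell_k}(z)+\ell_k(z')-\ell_k(z),\qquad \phi_k=\max\{\underline g,\min\{\overline g,c\}\}.$$
Since $\nabla\ell\cdot W_k=\phi_k-g_\ell$ and $\underline g\le\phi_k\le\overline g$, the inequality in (2) holds.

By (3) and the minimality of $|\ell_k(z)|$, every $\ell\in\Lambda_k$ satisfies
$$|c-g_\ell(z)|\le(\eta+2\mu_{k+1})|\ell(z)|=\mu_k|\ell(z)|.$$
Thus $\phi_k(z)=c$, which gives the equality in (2).

Take $W=W_1$. Property (a) follows because the gradients of the frame form a basis. Property (b) follows from $\mu_1=(2^D-1)\eta<1$, which implies that the sign of every $\ell\in\mathcal H_1$ is preserved.

For (c), let $\|\phi\|_{\rm dc}$ be the infimum of $\operatorname{Lip}\alpha+\operatorname{Lip}\beta$ over decompositions $\phi=\alpha-\beta$ with $\alpha,\beta$ convex. This is a seminorm. It vanishes on constants and is at most $|\nabla\ell|$ on $|\ell|$. The identity
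$$\max_i(\alpha_i-\beta_i)=\max_i\Big(\alpha_i+\sum_{j\ne i}\beta_j\Big)-\sum_j\beta_j$$
gives $\|\max_i\phi_i\|_{\rm dc}\le2\sum_i\|\phi_i\|_{\rm dc}$, and the same bound holds for minima. Each of the $D$ stages combines $O^*(1)$ functions with coefficients $O^*(1)$. By induction, all components of $W_k$ have seminorm $O^*(\eta)$. ∎

If $z$, $z'$, and $\eta$ are rational, these formulas evaluate $W$ in polynomial time, and its affine branches have coefficients of polynomial length.

## IV. Planning Algorithm and Theoretical Characterization

### A. Steering Pieces and Chains

A *piece* is a triple $p=(p_0,p_1,p_2)$ of points in one cell, with strictly increasing times. Its two segments have durations $h^-,h^+$ and velocities $v^-,v^+$. Write $h=h^-+h^+$. The *size* of the piece is $h+|v^+-v^-|$, its *violation* is $\psi(p_0,v^-)$, and its cost is
$$c(p)=\gamma\big(h,\ v^+-v^--h\,f(p_0,v^-)\big)+4V^2|h^+-h^-|.$$
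When $h^-=h^+$, the piece is the control polygon of a constant-acceleration arc.

**Definition 3 (Chains).** A *chain* is a sequence of pieces $p^1,\dots,p^n$ with $p^1_0=z_{\rm init}$ and $p^n_2\in G$. With $v_0^+=v_{\rm init}$ and $v_{n+1}^-=v_{\rm goal}$, its cost is
$$\Phi=\sum_{i=1}^n c(p^i)+\sum_{i=0}^n\gamma(0,v_{i+1}^--v_i^+).$$
The chain is *connected* if $p^i_2=p^{i+1}_0$ for all $i<n$. It is *$\theta$-fine* if all sizes and violations are at most $\theta$, and each $p_2^i$ is $\eta_i$-near $p_0^{i+1}$ for some *gaps* $\eta_i$ with $\sum_i\eta_i\le\theta$.

The *distance* between two chains with equally many pieces is the sum of three terms:

- the largest displacement of a vertex;
- the sum of the absolute changes in segment durations;
- the sum of the norms of the changes in the successive increments of the list $v_{\rm init},v_1^-,v_1^+,\dots,v_n^+,v_{\rm goal}$.

The third term also bounds the change in any single velocity. The Lipschitz assumptions therefore give the following stability property.

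**(S)** If one of two chains has total duration at most $2$, then their costs, and corresponding sizes and violations, differ by $O^*(\text{distance})$.

### B. Trajectory Smoothing

A fine chain can be repaired with an error that does not depend on its number of pieces.

**Lemma 1 (Closing Gaps and Rounding Corners).** *Let $\theta$ be sufficiently small, and consider a $\theta$-fine chain with $\Phi\le2V$.*

*(i) There is a connected chain with equally many pieces, at distance $O^*(\theta)$, whose speeds are at most $6V$.*

*(ii) There is a collision-free, piecewise-quadratic trajectory with $J\le\Phi+O^*(\theta)$ and $\psi\le O^*(\theta)$.*

*For a rational chain with rational gaps, both are computable in polynomial time.*

*Proof.* See the Appendix. ∎

### C. Algorithm

The planner samples pieces rather than states. Its parameters are
$$\xi=\varepsilon/P_1,\qquad\theta=P_0\,\xi,\qquad\eta=1/\lceil K/\xi\rceil,$$
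and an integer $B$. Here $K$ is the bound on the number of pieces in Theorem 2. The polynomials $P_0,P_1$ in $(L,V)$ and the integer $B$ are fixed in the proof of Theorem 3.

**Algorithm 1.**

1. Construct $\Lambda$.
2. In the space $\mathbb R^{3D}$ of triples $(p_0,p_1,p_2)$, form the arrangement of the following hyperplanes, for all integers $i,k$ with $|i|\le B/\eta$ and $|k|\le7V/\eta$:
   - $\ell(p_j)=0$ and $\ell(p_j)=\pm(1+\eta)^i$, for $\ell\in\Lambda$;
   - a coordinate of $p_j-z_{\rm init}$ equals $k\eta$;
   - the duration of a segment equals zero;
   - a component of the displacement of a segment equals $k\eta$ times its duration.
3. Choose a rational sample in every face. Keep the samples that are pieces and whose size and violation, evaluated to accuracy $\eta$, are at most $2\theta$.
4. Draw an edge from $p$ to $p'$ whenever $p_2$ is $\eta$-near $p'_0$.
5. By dynamic programming, minimize $\Phi$ over chains of at most $K$ pieces in this graph, evaluating each term to accuracy $\eta$. Call the value $\hat J$.
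6. If there is no such chain, or if $\hat J>V+\varepsilon/2$, report that $J^*>V$. Otherwise return the trajectory given by Lemma 1.

### D. Theoretical Characterization

We first show that a short chain can imitate any feasible trajectory of bounded cost. The idea is to separate the frame coordinates into very small ones and comparatively large ones. Most of the time, the trajectory barely moves in the former and has room to be replaced by a parabola in the latter.

**Theorem 2 (Existence of a Short Chain).** *Let $\xi$ be sufficiently small, and consider a feasible trajectory of cost $J\le2V$. There is an $O^*(\xi)$-fine chain with $\Phi\le J+O^*(\xi)$ and with at most $K=O^*(\xi^{-\kappa})$ pieces, where $\kappa=5\cdot2^D-3$.*

*Proof.* Write $z(t)=(t,r(t))$. For $j=1,\dots,D+1$, define scales by
$$\rho_1=1,\qquad \tau_j=\xi\rho_j,\qquad\sigma_j=\xi\tau_j,\qquad\rho_{j+1}=\xi\sigma_j^2.$$
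Then $\sigma_{D+1}=\xi^\kappa$.

The measure $\nu=dt+|dv|$ on $(0,t_f)$ has mass at most $4V$. For $0<s\le1$, cutting at its quantiles leaves a family $\mathcal I(s)$ of $O^*(1/s)$ open intervals, each of $\nu$-measure at most $s$. We use these families for $s=\tau_j$ and $s=\sigma_j$. Call $t\in(0,t_f)$ *regular* if it is not a cut point and $v$ is continuous at $t$. Regular times are dense.

*Step 1: transversal crossings take little time.* Fix $j$, $\ell\in\Lambda$, and $I\in\mathcal I(\sigma_j)$. Suppose that $|\nabla\ell\cdot\dot z|>2\sigma_j|\nabla\ell|$ at some regular time in $I$. Then $\nabla\ell\cdot\dot z$ has constant sign and modulus at least $\sigma_j|\nabla\ell|$ throughout $I$. Hence
$$\{t\in I:\ |\ell(z(t))|<\rho_{j+1}\}$$
is an interval of length $O^*(\rho_{j+1}/\sigma_j)=O^*(\xi\sigma_j)$. Call it a *crossing interval*.

For each $j$ there are $O^*(1/\sigma_j)$ crossing intervals, so their lengths sum to $O^*(\xi)$. At any regular time outside all crossing intervals, and for all $j$ and $\ell$,
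$$|\ell(z(t))|<\rho_{j+1}\quad\Longrightarrow\quad\nabla\ell\cdot\dot z(t)=O^*(\sigma_j).\tag{4}$$

*Step 2: types.* We assign a type to each regular time $t$. If $t$ lies in a crossing interval, its type consists of one such interval and a cell containing $z(t)$.

Otherwise, choose a frame at $z(t)$. The $D$ numbers $|\ell_k(z(t))|$ miss at least one of the $D+1$ intervals $[\rho_{j+1},\rho_j)$. Choose such a $j$ and call it the *level*. Call $k$ *thin* if $|\ell_k(z(t))|<\rho_{j+1}$, and *thick* otherwise. The type consists of a cell containing $z(t)$, the frame, the level, the set of thin indices, and the interval of $\mathcal I(\tau_j)$ containing $t$.

There are $O^*(1/\tau_j)$ types of level $j$, and $O^*(\xi^{-\kappa})$ types in all.

*Step 3: each type is used once.* Start with $a=0$. Since there are finitely many types, some type occurs along a sequence of times strictly decreasing to $a$. Let $b>a$ be the supremum of all times of that type. Record $[a,b]$ and repeat from $b$. No type can be selected twice, so the process reaches $t_f$ after $O^*(\xi^{-\kappa})$ steps.

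For each recorded interval, $z(a)$ and $z(b)$ lie in the closed cell $C$ of its type, and $\nu((a,b))\le\xi$. We replace the interval by one piece starting at $z(a)$. Put $H=b-a$, and let $J_{ab}$ be the cost of the trajectory on $(a,b)$. Define the *excess* of the piece as
$$\gamma\big(0,v^--v(a^+)\big)+c(p)+\gamma\big(0,v(b^-)-v^+\big)-J_{ab}.$$
By subadditivity of $\gamma$, the difference $\Phi-J$ is at most the sum of the excesses.

*Step 4: straight pieces.* Suppose the type comes from a crossing interval, or it has level $j$ and $H<\sigma_j$. Use the chord from $z(a)$ to $z(b)$, with its midpoint as $p_1$. Then $v^\pm$ both equal the mean of $v$ on $(a,b)$, and $c(p)=O^*(H)$. For almost every $t\in(a,b)$,
$$\gamma\big(0,v(t)-v(a^+)\big)+\gamma\big(0,v(b^-)-v(t)\big)\le J_{ab}+O^*(H).$$
Averaging over $t$ and using convexity bounds the excess by $O^*(H)$.

Each crossing interval belongs to at most $N$ types. The short intervals of level $j$ have total length $O^*(\sigma_j/\tau_j)=O^*(\xi)$. The straight pieces therefore have total excess at most $O^*(\xi)$, and they create no gaps.

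*Step 5: curved pieces.* In the remaining case, the type has level $j$ and $H\ge\sigma_j$. By continuity, its frame is a frame at both $z(a)$ and $z(b)$. At these two points, $|\ell_k|\le\rho_{j+1}$ for thin $k$ and $|\ell_k|\ge\rho_j$ for thick $k$.

The time $a$ is a limit from the right of times of this type. The time $b$ either has this type or is a limit of such times from the left. Thus, for thin $k$, the conclusion of (4) holds for both $\dot z(a^+)$ and $\dot z(b^-)$. Put
$$w=\frac{z(b)-z(a)}H,\qquad d^-=\dot z(a^+)-w,\qquad d^+=\dot z(b^-)-w.$$
Then $|d^\pm|\le\tau_j$. For thin $k$ we have $|\nabla\ell_k\cdot w|\le2\rho_{j+1}/\sigma_j\le2\sigma_j$, and so $\nabla\ell_k\cdot d^\pm=O^*(\sigma_j)$.

Define $\tilde d^\pm$ by requiring that $\nabla\ell_k\cdot\tilde d^\pm$ equal $\nabla\ell_k\cdot d^\pm$ for thick $k$, and zero for thin $k$. By (1), $\tilde d^\pm=d^\pm+O^*(\sigma_j)$. Set
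$$p_0=z(a),\qquad p_1=\tfrac12\big(z(a)+H\tilde d^-+z(b)\big),\qquad p_2=z(b)+\tfrac H2\big(\tilde d^-+\tilde d^+\big).$$

The point $z(a)+H\tilde d^-$ is near $z(a)$, and $p_2$ is near $z(b)$, both with parameter $O^*(H\tau_j/\rho_j)=O^*(\xi H)$. By Theorem 1, both points lie in $C$. By convexity, so does $p_1$. Likewise $p_2\in G$ if $b=t_f$. Since the lengths $H$ sum to at most $1$, the gaps sum to $O^*(\xi)$.

The two segments of the piece are
$$p_1-p_0=\tfrac H2\big(\dot z(a^+)+O^*(\sigma_j)\big),\qquad p_2-p_1=\tfrac H2\big(\dot z(b^-)+O^*(\sigma_j)\big).$$
Hence $h^\pm=\frac H2(1+O^*(\sigma_j))>0$, and $v^-,v^+$ are within $O^*(\sigma_j)$ of $v(a^+),v(b^-)$. Along the trajectory on $(a,b)$, the force differs from $f(p_0,v^-)$ by $O^*(\xi)$. Therefore
$$v^+-v^--h\,f(p_0,v^-)=u\big((a,b)\big)+O^*(\sigma_j+\xi H).$$
Since $\gamma\big(H,u((a,b))\big)\le J_{ab}$, the excess is at most $O^*(\sigma_j+\xi H)$. Summing over the $O^*(1/\tau_j)$ types of each level gives $O^*(\xi)$.

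Finally, every piece of either kind has size $O^*(\xi)$ and satisfies $v^-=v(a^+)+O^*(\xi)$. As $\psi(z(a),v(a^+))\le0$, its violation is at most $O^*(\xi)$. ∎

**Theorem 3 (Performance of the Planner).** *Fix $m$, adopt the assumptions of Section II, and let $0<\varepsilon\le1$. Algorithm 1 runs in time polynomial in $L$ and $V/\varepsilon$. It either correctly reports that $J^*>V$, or returns a piecewise-quadratic trajectory with rational coefficients that is collision-free, meets the boundary conditions exactly, and satisfies*
$$J\le\min\{J^*,V\}+\varepsilon,\qquad\psi\le\varepsilon.$$

*Proof.* Suppose first that $J^*\le V$. Apply Theorem 2 to a feasible trajectory of cost at most $J^*+\xi$, and then apply Lemma 1(i). By (S), this gives a connected, $O^*(\xi)$-fine chain with at most $K$ pieces and with $\Phi\le J^*+O^*(\xi)$.

We next make this chain rational. Treat its vertices as unknowns and impose the following conditions:

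- the first vertex is $z_{\rm init}$, and the last lies in $G$;
- each piece lies in its original cell, and the times increase strictly;
- each vertex coordinate relative to $z_{\rm init}$, and each velocity component, lies in a closed interval of the $\eta$-grid that contains its original value.

After multiplying the velocity conditions by the durations, this is a solvable linear system. By (F2), it has a solution of length polynomial in $L$, $K$, and $\log(V/\eta)$. We can therefore fix in advance an integer $B$, polynomial in these quantities, such that at every vertex $y$ of this solution
$$\ell(y)=0\quad\text{or}\quad2^{-B}\le|\ell(y)|\le2^B\qquad(\ell\in\Lambda).\tag{5}$$

Now replace each piece by the sample from its face of the arrangement. The signs of all members of $\mathcal H_1$, and of the durations, are unchanged. The result is therefore a chain. The two replacements together move the chain a distance $O^*(K\eta)=O^*(\xi)$.

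Consider the two sample vertices that replace a junction $y$, and fix $\ell\in\Lambda$. Since $(1+\eta)^{1/\eta}\ge2$, the thresholds in Step 2 of the algorithm cover the range in (5). So either $\ell$ vanishes at both vertices, or its two values have the same sign and lie within a factor $1+\eta$ of each other. The vertices are thus $\eta$-near each other.

By (S), the sampled chain has cost at most $J^*+O^*(\xi)$. Its sizes and violations are at most $P_0\xi$, for a polynomial $P_0\ge1$ that we now fix. It survives Step 3 and is a path in the graph. Evaluation errors total at most $(2K+1)\eta\le3\xi$. Hence
$$\hat J\le J^*+O^*(\xi).\tag{6}$$

Conversely, whatever the value of $J^*$, any chain selected in Step 5 is $3\theta$-fine. If it is accepted in Step 6, then $\Phi\le2V$, and Lemma 1 gives a collision-free trajectory with
$$J\le\hat J+O^*(\xi),\qquad\psi\le O^*(\xi).\tag{7}$$

Choose $P_1$ so large that $\xi$ and $3\theta$ are sufficiently small and the errors in (6) and (7) are at most $\varepsilon/2$. By (6), the algorithm succeeds whenever $J^*\le V$. On any success, $\hat J\le\min\{J^*,V\}+\varepsilon/2$, so (7) gives the stated bounds.

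The quantities $K$, $1/\eta$, and $B$ are polynomial in $L$ and $V/\varepsilon$. The arrangement thus has polynomially many hyperplanes, each of polynomial bit length, in the fixed dimension $3D$. The run time follows from (F1) and Lemma 1. ∎

**Remark 1.** When $\psi$ is absent and the algorithm succeeds, it also estimates the optimum, since then $|\hat J-J^*|\le\varepsilon/2$. To enforce $\psi\le0$ exactly, run it with $\psi+\varepsilon$. The comparison trajectory then needs a margin in $\psi$, but still needs no clearance from the polyhedra.

### E. Special Cases

Throughout this subsection, $\gamma(h,w)=|w|$ and all physical parameters are rational and counted in $L$.

**Corollary 1 (CWH Dynamics).** *Consider CWH dynamics with mean motion $\omega$ and horizon $T$, with obstacles as in Section II.C and no constraint $\psi$. Suppose that $\omega|r_{\rm init}|$, $|v_{\rm init}|$, and $J^*$ are at most $U$. A collision-free trajectory of cost at most $J^*+\varepsilon U$ can be found in time polynomial in $L$, $\omega T$, and $1/\varepsilon$.*

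*Proof.* Use $T$ and $U$ as the units of time and velocity, and put $\Omega=\omega T$. Then
$$f=(3\Omega^2r_1+2\Omega v_2,\ -2\Omega v_1,\ -\Omega^2r_3).$$
In the variables $(\Omega r,v)$, the state transition matrix has norm $O(1+\Omega)$ on $[0,1]$. Every control of cost at most $2$ therefore keeps these variables in a box of radius $O(1+\Omega)$.

Clamp the arguments of $f$ to that box. The clamped field satisfies Section II with $V=O((1+\Omega)^2)$. By uniqueness of solutions, a control of cost at most $2$ generates the same trajectory in both fields. Now apply Theorem 3. ∎

Part (b) of the next result concerns the asteroid avoidance problem [13], whose exact form is NP-hard already in the plane [12].

**Corollary 2 (No Force Field).** *Let $f=0$, with $m$ fixed and obstacles as in Section II.C. The following can be done in time polynomial in $L$ and $1/\varepsilon$ alone.*

*(a) If $G=\{(1,r_{\rm goal})\}$, $\psi$ is absent, and $J^*<\infty$, find a feasible trajectory of cost at most $(1+\varepsilon)J^*$.*

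*(b) If some collision-free motion of speed at most $s>0$ reaches $G$, find one of speed at most $(1+\varepsilon)s$.*

*Proof.* Step 3 in the proof of Theorem 2, with cells as the only types, replaces any continuous collision-free motion by at most $N$ of its chords, each inside a cell.

For (b), scale so that $s=1$ and set both boundary velocities to zero. The chord polygon has speed at most $1$ and cost at most $2N$. Apply Theorem 3 with $V=2N$ and $\psi=|v|-1$.

For (a), the chord polygon and (F2) give $J^*\le2^q$, with $q$ polynomial in $L$. Subtract the initial coasting motion, so that the initial state is zero. If the goal state is zero and $r\equiv0$ is collision-free, return that trajectory.

Otherwise, either the goal state is nonzero or some point $(t,0)$ of polynomial bit length lies outside $F$. Every trajectory has $|r|,|v|\le J$. After enlarging $q$, we obtain $J^*\ge2^{-q}$.

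For $k=-q,\dots,q$ in turn, divide lengths by $2^k$ and run the algorithm with $V=1$ and tolerance $\varepsilon/2$. At the first success we know that $J^*\ge2^{k-1}$. The error is therefore at most $\varepsilon2^{k-1}\le\varepsilon J^*$. ∎

## V. Hardness of High-Precision Planning

**Theorem 4 (NP-Hardness).** *Fix a rational mean motion $\omega\ge0$. Under planar CWH dynamics with total $\Delta v$ as cost, estimating $J^*$ to within a tolerance $\varepsilon$ given in binary is NP-hard. This holds for a stationary polygonal free space, fixed boundary states and arrival time, no constraint $\psi$, and $V=O(1)$.*

*Proof.* We reduce from Subset Sum, with positive integers $a_1,\dots,a_n$ and target $Q$. We first take $f=0$ and leave time unscaled.

*Construction.* Define $\alpha$ by $\tan(\alpha/2)=1/(100n)$. For $k\le2n$, the numbers $\cos k\alpha$ and $\sin k\alpha$ are rational and have polynomial length. Let $d_k=(1,0)$ for even $k$ and $d_k=(\cos\alpha,\sin\alpha)$ for odd $k$. Put
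$$b_i=\frac{a_i}{\cos(2i-2)\alpha-\cos2i\alpha}.$$

Starting at the origin, place in alternation $n+1$ horizontal unit segments and $n$ parallelogram boundaries. The $i$th parallelogram has sides $b_id_0$ and $d_1$. It is entered at its leftmost corner and left at its rightmost corner.

A left-to-right route is determined by the set $A$ of parallelograms in which the horizontal side is taken first. The route has straight legs $\lambda_kd_k$, for $k=0,\dots,2n$, with $\lambda_k\ge1$. Its *nominal duration* is
$$T_A=\sum_k\lambda_k\cos k\alpha=T_\emptyset+\sum_{i\in A}a_i.$$
Set
$$T=T_\emptyset+Q,\qquad J_0=\tan2n\alpha<0.05,\qquad\zeta=\frac1{4T^2},\qquad w=\frac{\zeta}{36(2n+1)}.$$
The free space consists of the points within vertical distance $w$ of some route. The vehicle must reach the right endpoint at time $T$, with $v_{\rm init}=d_0$ and $v_{\rm goal}=d_0/\cos2n\alpha$.

If leg $k$ is flown at constant speed $s_k$, define $U_k=s_k(\cos k\alpha,\sin k\alpha)$. Consecutive legs differ in direction by $\alpha$. The total velocity variation therefore equals the length of the polygon
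$$(1,0),\ U_0,\ \dots,\ U_{2n},\ (1,J_0).\tag{8}$$

*Solvable instances.* Choose $A$ with $T_A=T$, and take $s_k=1/\cos k\alpha$. The flight lasts $T$, and (8) is a vertical segment of length $J_0$.

*Unsolvable instances.* Suppose a feasible trajectory has velocity variation at most $J_0+\zeta\le0.3$. Its horizontal velocity then lies in $[0.7,1.3]$, so its path is a graph over the horizontal axis.

In each parallelogram, the vertical distance between the two branches is a concave function. It therefore exceeds $2w$ on a single interval, within which the trajectory cannot change branches. Hence the whole trajectory lies within vertical distance $3w$ of one route $A$.

Let $h_k\ge1/3$ be the time spent over the horizontal extent of leg $k$, and put $s_k=\lambda_k/h_k$. The mean velocity during this time is within $18w$ of $s_kd_k$. Passing to mean velocities does not increase variation, so (8) has length at most $J_0+2\zeta$.

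Each $U_k$ thus lies in an ellipse with foci $(1,0)$ and $(1,J_0)$ and semi-minor axis $\sqrt{\zeta(J_0+\zeta)}\le\sqrt\zeta$. Its first coordinate gives
$$|\lambda_k\cos k\alpha-h_k|\le\sqrt\zeta\,h_k.$$
Summing over $k$ yields $|T_A-T|\le1/2$. Since $T_A-T$ is an integer, $A$ solves the instance, a contradiction.

*Adding CWH forces.* Shrink lengths and times by a common factor, which preserves velocities, until the product $\Omega$ of the mean motion and the horizon is at most $\zeta/60$. In units with horizon $1$ and unchanged velocities, $|f|\le5\Omega\sup|v|$.

A trajectory whose cost or velocity variation is at most $1$ then has speed at most $3$. For such a trajectory, cost and variation differ by at most $15\Omega\le\zeta/4$. Solvable instances therefore have $J^*\le J_0+\zeta/4$, and unsolvable instances have $J^*\ge J_0+3\zeta/4$.

The tolerance $\varepsilon=\zeta/5$ separates the two cases and has polynomial bit length. Clamping $f$ as in Corollary 1 gives $V=O(1)$. ∎

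## VI. Conclusions

Clearance is not needed for the efficient approximation of minimum-propellant trajectories. In fixed dimension, among polyhedra that translate with piecewise-constant velocity, and in any bounded Lipschitz force field, the global optimum can be approached to additive error $\varepsilon$ in time polynomial in $L$ and $V/\varepsilon$. Unless P = NP, this cannot be improved to polynomial dependence on $\log(1/\varepsilon)$.

The result has limits. The degree of the polynomial is large and grows exponentially with the dimension, so Algorithm 1 is not proposed as flight software, and no numerical experiments are reported. The output uses continuous thrust as well as impulses. Curved or tumbling obstacles and active safety enter only through $\psi$, and hence only to a tolerance. Plume impingement and a hard cap on the number of burns are not treated. Natural next questions are whether relative error is achievable under CWH dynamics when $J^*$ is exponentially small, and whether the gap-closing deformation can improve practical sampling-based planners in narrow passages.

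## Appendix: Proof of Lemma 1

*Preliminary bounds.* The function $t$ belongs to $\mathcal H_1$. By Theorem 1(b), the time mismatch at junction $i$ is at most $2^D\eta_i$. The total duration of the chain is therefore at most $2$.

Since $\gamma(h,w)\ge|w|$, the norms of the velocity increments sum to at most $\Phi+2V\le4V$, and all speeds are at most $5V$. For any chain within distance $1$, the corresponding bounds are $5V$ and $6V$.

*Closing the gaps.* Process the junctions in the order $i=n-1,\dots,1$. When junction $i$ is reached, the tail $p^{i+1},\dots,p^n$ is connected, and neither $p^i$ nor $p^{i+1}$ has moved. Take $W$ from Theorem 1 with $z=p^{i+1}_0$ and $z'=p^i_2$. Apply $y\mapsto y+W(y)$ to every vertex of the tail. This closes the junction, keeps each piece in its cell, and keeps the last vertex in $G$.

We claim that this step moves the chain a distance $O^*(\eta_i)$, provided the distance accumulated so far is at most $1$. Write the tail as a polygon $y_0,y_1,\dots$, with
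$$y_k-y_{k-1}=h_kw_k,\qquad w_k=(1,v_k).$$
With $S=7V$, we have $|w_k|\le S$ and $\sum_k|w_{k+1}-w_k|\le S$.

Let $\phi$ be convex and $\mu$-Lipschitz, and put $s_k=(\phi(y_k)-\phi(y_{k-1}))/h_k$. Then $|s_k|\le\mu S$. A subgradient $g$ at $y_k$ gives $s_k\le g\cdot w_k$ and $s_{k+1}\ge g\cdot w_{k+1}$. Hence
$$s_{k+1}-s_k\ge-\mu|w_{k+1}-w_k|.$$
The decreases of $(s_k)$ total at most $\mu S$, and its net change is at most $2\mu S$. Its total variation is therefore at most $4\mu S$, however many vertices there are.

By Theorem 1(c), the sequence
$$(\alpha_k,\beta_k)=\frac{W(y_k)-W(y_{k-1})}{h_k}\in\mathbb R\times\mathbb R^m$$
has supremum norm and total variation $O^*(\eta_i)$. The new durations are $h_k(1+\alpha_k)>0$, so their absolute changes sum to $O^*(\eta_i)$. The velocities change by
$$\frac{\beta_k-\alpha_kv_k}{1+\alpha_k}.$$
By the product and quotient rules for variation, this sequence also has supremum norm and total variation $O^*(\eta_i)$. This bounds the total change in the velocity increments, including those at the two ends of the tail.

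Finally, vertices move by $O^*(\eta_i)$, because $W(z_{\rm init})=0$ and all cells lie within $O^*(1)$ of $z_{\rm init}$. The claim follows.

The accumulated distance is $O^*(\sum_i\eta_i)=O^*(\theta)$, which stays below $1$ for sufficiently small $\theta$. This proves (i).

*Rounding the corners.* Consider a piece of the connected chain, with middle time $t_1$. Put $s=\min(h^-,h^+)$ and $\Delta=|h^+-h^-|$. On $[t_1-s,t_1+s]$, replace the polygon by the parabola whose velocity changes uniformly from $v^-$ to $v^+$. This parabola has the same endpoints as the part it replaces. It lies in the triangle $p_0p_1p_2$, and hence in the cell. Between pieces, and at the two ends, apply the required impulses.

If the force were frozen at $g=f(p_0,v^-)$, the piece would cost
$$\gamma\big(h-\Delta,\ v^+-v^--(h-\Delta)g\big)+\gamma(\Delta,-\Delta g)\le c(p).$$
By (S), the piece has size $O^*(\theta)$, so the state along it stays within $O^*(\theta)$ of $(p_0,v^-)$. Restoring the true force adds $O^*(\theta h)$ to the cost, and $\psi\le O^*(\theta)$ throughout. Summing over the pieces and applying (S) again proves (ii).

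*Bit complexity.* Each map $W$ is determined by vertices of the original chain. Each final vertex is the image of an original vertex under at most $n$ affine branches, each with rational coefficients of polynomial length. All numbers therefore have polynomial length. ∎

## References

[1] J. A. Starek, E. Schmerling, G. D. Maher, B. W. Barbee, and M. Pavone, "Fast, Safe, and Propellant-Efficient Spacecraft Planning under Clohessy-Wiltshire-Hill Dynamics," arXiv:1601.00042, 2016.

[2] L. W. Neustadt, "Optimization, a Moment Problem, and Nonlinear Programming," *J. SIAM Control*, Vol. 2, 1964.

[3] A. W. Koenig and S. D'Amico, "Fast Algorithm for Fuel-Optimal Impulsive Control of Linear Systems with Time-Varying Cost," *IEEE Trans. Automatic Control*, Vol. 66, 2021.

[4] A. Richards, T. Schouwenaars, J. P. How, and E. Feron, "Spacecraft Trajectory Planning with Avoidance Constraints Using Mixed-Integer Linear Programming," *J. Guidance, Control, and Dynamics*, Vol. 25, 2002.

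[5] T. Marcucci, M. Petersen, D. von Wrangel, and R. Tedrake, "Motion Planning around Obstacles with Convex Optimization," *Science Robotics*, Vol. 8, 2023.

[6] M. Hunter and S. D'Amico, "Fast Fuel-Optimal Constrained Impulsive Control with Application to Distributed Spacecraft," arXiv:2611.02322, 2026.

[7] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic Motion Planning," *J. ACM*, Vol. 40, 1993.

[8] J. H. Reif and H. Wang, "Nonuniform Discretization for Kinodynamic Motion Planning and Its Applications," *SIAM J. Computing*, Vol. 30, 2000.

[9] M. Moncton and E. Frew, "Rapidly-Iterating Grid-Based Near-Optimal Kinodynamic Motion Planning," arXiv:2609.22733, 2026.

[10] C. H. Papadimitriou, "An Algorithm for Shortest-Path Motion in Three Dimensions," *Information Processing Letters*, Vol. 20, 1985.

[11] K. L. Clarkson, "Approximation Algorithms for Shortest Path Motion Planning," *Proc. 19th ACM STOC*, 1987.

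[12] J. Canny and J. Reif, "New Lower Bound Techniques for Robot Motion Planning Problems," *Proc. 28th IEEE FOCS*, 1987.

[13] J. Reif and M. Sharir, "Motion Planning in the Presence of Moving Obstacles," *J. ACM*, Vol. 41, 1994.

[14] T. Mostowski, "Lipschitz Equisingularity," *Dissertationes Mathematicae*, Vol. 243, 1985.

[15] A. Parusiński, "Lipschitz Stratification of Subanalytic Sets," *Ann. Sci. École Norm. Sup.*, Vol. 27, 1994.

[16] E. J. McShane, "Extension of Range of Functions," *Bull. Amer. Math. Soc.*, Vol. 40, 1934.

[17] P. Hartman, "On Functions Representable as a Difference of Convex Functions," *Pacific J. Math.*, Vol. 9, 1959.

[18] E. M. Arkin, J. S. B. Mitchell, and C. D. Piatko, "Bicriteria Shortest Path Problems in the Plane," *Proc. 3rd Canadian Conference on Computational Geometry*, 1991.

[19] H. Edelsbrunner, J. O'Rourke, and R. Seidel, "Constructing Arrangements of Lines and Hyperplanes with Applications," *SIAM J. Computing*, Vol. 15, 1986.

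[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
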